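# Nonlinear Local Convergence of GANs in the Functional Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Khrulkov, Babenko and Oseledets showed that the linearization of GAN training in the functional space converges at a rate set by the Poincaré constant of the target distribution. We study the training dynamics itself, with no linearization, no regularizer and no discreteness assumption on the spectrum. It is a damped quasilinear wave equation, and its stability depends on a second property of the target: the slope of its log-density at infinity. When the damping produced by the loss exceeds an explicit threshold, all small smooth perturbations of the equilibrium converge, and the Poincaré rate is the optimal exponent. When the damping is too weak, arbitrarily small perturbations lose smoothness or leave a fixed neighborhood of the equilibrium. For regular log-concave targets the two thresholds coincide in every dimension. In particular, Gaussian targets are unstable for every loss, even when the linearized dynamics converges exponentially.

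## 1 Introduction

Generative Adversarial Networks (GANs) (Goodfellow et al., 2014) fit a distribution through a game between two models, and gradient methods for this game often oscillate or stall. The usual way to understand them is to linearize at the equilibrium. With finitely many parameters, the spectrum of the Jacobian then yields local convergence theorems (Nagarajan & Kolter, 2017; Mescheder et al., 2018).

Khrulkov et al. (2021) moved this analysis to the functional space. Assuming that the weighted Laplacian of the target has discrete spectrum, they diagonalized the linearized dynamics and expressed its rate through the Poincaré constant (their Theorems 2 and 3). In infinite dimensions this does not imply local convergence, because the discarded terms contain as many derivatives as the retained ones.

The closest nonlinear results that we know rely on diffusion. Huang & Zhang (2023) keep the discriminator optimal, which gives a parabolic equation. For mean-field Langevin descent-ascent, Wang & Chizat (2026) prove local convergence at the Poincaré rate, Seo et al. (2026) prove local exponential stability on compact spaces, and An & Wang (2026) treat equilibria without a spectral gap. Simultaneous GAN training without a penalty has no diffusion. It is closer to the damped Euler equations, studied near constant states by Sideris et al. (2003) and with an exterior potential by Choi et al. (2025).

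Our starting observation is that a wave travelling into a region of low density is amplified. The norm of $L_2(\mu)$ does not see this growth, but the nonlinear terms do. The damping must therefore compete with the decay of the density, as in the subcharacteristic condition for relaxation systems (Whitham, 1974; Liu, 1987). Our contributions are as follows.

- For any regular target with a positive Poincaré constant, nonlinear solutions converge at every rate below the linearized one for as long as they stay uniformly small (Theorem 1).
- Under an explicit condition on the damping, small solutions exist globally and do stay small. This gives nonlinear local convergence with the optimal exponent (Theorem 2).
- Below a second explicit threshold, the equilibrium is nonlinearly unstable (Theorem 3). The thresholds agree for targets that are log-concave at infinity (Corollary 1).

## 2 Exact descent-ascent dynamics in the functional space

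We use the objective of Khrulkov et al. (2021),
$$f(D,G)=\mathbb E_{x\sim\mu}\,\phi_1(D(x))+\mathbb E_{z\sim\mu_z}\,\phi_2(D(G(z))).$$
Here $\phi_1,\phi_2$ are smooth, and
$$\beta=\phi_2'(0)=-\phi_1'(0)\ne0,\qquad \kappa=\phi_1''(0)+\phi_2''(0)\ge0 .$$
The target is $d\mu=\rho\,dx$ on $\mathbb R^d$, with $\rho=e^{-U}$. Put $\operatorname{div}_\mu X=\rho^{-1}\nabla\cdot(\rho X)$ and $\Delta_\mu=\operatorname{div}_\mu\nabla=\Delta-\nabla U\cdot\nabla$.

Write the generated law as $q\mu$. Gradient ascent in $L_2(\mu_z)$ is $G_t=(\nabla\phi_2(D))\circ G$, where $\nabla\phi_2(D)=\phi_2'(D)\nabla D$. Together with gradient descent for $D$ in $L_2(\mu)$, it gives
$$D_t=-\phi_1'(D)-q\,\phi_2'(D),\qquad q_t+\operatorname{div}_\mu\big(q\,\nabla\phi_2(D)\big)=0. \tag{1}$$
We measure the distance to the equilibrium by $Z=(D,\nabla D,q-1)$.

**Technical assumptions.** Throughout, the target is *regular*: $U$ is smooth, and each of its derivatives of order at least two is bounded. We fix an integer $s>d/2+1$. The space $H^s$ is the unweighted Sobolev space, and $\|\cdot\|_\mu$ is the norm of $L_2(\mu)$. A *regular solution* of (1) has $Z\in C_tH^s\cap C^1_tH^{s-1}$ and $\int q\,d\mu=1$.

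Dividing the losses by $|\beta|$ rescales time, and replacing $D$ by $-D$ changes the sign of $\beta$. We therefore take $\beta=1$ in all lemmas and proofs. The general statements follow on replacing $\kappa$ by $\kappa/|\beta|$.

**The wave equation.** For small $Z$, set
$$u=\phi_1(0)-\phi_1(D),\qquad J=(u,u_t,\nabla u),\qquad r=1-q.$$
Let $\Lambda(v)=v+(1-v)\log(1-v)=v^2/2+O(v^3)$.

**Lemma 1.** *There are smooth functions $A,\Gamma,P$ with $A(0)=P(0)=1$, $\Gamma(0)=0$ and $\Gamma'(0)=\kappa$ such that $r=A(u)u_t+\Gamma(u)$. With $v=P(u)u_t$, system (1) is equivalent to*
$$r_t=\operatorname{div}_\mu\big((1-v)\nabla u\big), \tag{2}$$
*and also to*
$$u_{tt}+\kappa u_t-(1+p_0)\Delta_\mu u-p_1\cdot\nabla u_t=p_2u_t, \tag{3}$$
*where the $p_i$ are smooth functions of $J$ that vanish at $0$. Moreover,*
$$\mathcal E_t+\mathcal N=\operatorname{div}_\mu\big((v-\Lambda(v))\nabla u\big), \tag{4}$$
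*where $\mathcal E$ and $\mathcal N$ are smooth functions of $J$ with*
$$\mathcal E=\tfrac12(1+O(|J|))(u_t^2+|\nabla u|^2),\qquad \mathcal N=\kappa u_t^2+O(|J|)\,\mathcal E .$$

*Proof.* Write $D=\Theta(u)$. The first equation of (1) gives
$$r=\frac{D_t+\phi_1'(D)+\phi_2'(D)}{\phi_2'(D)},\qquad q\nabla\phi_2(D)=\nabla u-D_t\nabla D .$$
This yields (2), with $A=\Theta'/\phi_2'(\Theta)$, $\Gamma=1+\phi_1'(\Theta)/\phi_2'(\Theta)$ and $P=\Theta'^2$. Expanding (2) gives (3), with
$$p_0=\frac{1-v}{A}-1,\qquad p_1=-\frac{P\nabla u}{A},\qquad p_2=\kappa-\frac{\Gamma'+A'u_t+P'|\nabla u|^2}{A}.$$

Now multiply (2) by $\Lambda'(v)=-\log(1-v)$. The right side becomes $\operatorname{div}_\mu((v-\Lambda)\nabla u)-\nabla v\cdot\nabla u$, and
$$\nabla v\cdot\nabla u=\tfrac12\partial_t(P|\nabla u|^2)+\tfrac12P'u_t|\nabla u|^2.$$
Since $r=(A/P)v+\Gamma$, we obtain (4) with
$$\mathcal E=\frac AP\Lambda+\frac P2|\nabla u|^2,\qquad \mathcal N=u_t\Big[\Big(\frac AP\Big)'(v\Lambda'-\Lambda)+\Gamma'\Lambda'+\frac{P'}2|\nabla u|^2\Big].\qquad\square$$

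Near zero, $Z$ and $J$ are related by a smooth change of variables that fixes the origin. For small perturbations their pointwise sizes and their $H^s$ norms are therefore comparable.

## 3 The weighted Laplace operator and the tails of the target

### 3.1 Constants of the target

**The Poincaré constant.** Let $\xi_{\min}$ be the largest constant such that $\|\nabla w\|_\mu^2\ge\xi_{\min}\operatorname{Var}_\mu w$ for all $w\in H^1(\mu)$. It need not be an eigenvalue. The linearization of (3) is $u_{tt}+\kappa u_t=\beta^2\Delta_\mu u$, and its rate is
$$\eta=\operatorname{Re}\frac{\kappa-\sqrt{\kappa^2-4\beta^2\xi_{\min}}}{2}.$$
Up to the sign convention, this is the exponent of Khrulkov et al. (2021). Their damping coefficient $\alpha$ is defined as $\kappa/2$. Linearizing (1) gives $\kappa$, and we use this value.

**The tail slope.** Define
$$\sigma=\limsup_{|x|\to\infty}|\nabla U|,\qquad K=\limsup_{|x|\to\infty}\max\{0,-\lambda_{\min}(\nabla^2U)\},$$
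$$\ell=\limsup_{T\to\infty}\ \sup_{x,\ |\omega|=1}\frac{U(x+T\omega)-U(x)}{T}.$$
Both $\sigma$ and $\ell$ may be infinite.

In the rest of this section we assume $\sigma<\infty$ and fix $\nu>\sigma+\sqrt{(d-1)K}$. Then $\rho$ varies by a bounded factor on balls of a fixed radius. Being integrable, it is bounded.

### 3.2 Positive harmonic functions

The next lemma adapts the gradient estimate of Cheng & Yau (1975), in the sharp form of Li & Wang (2002).

**Lemma 2.** *There is $R\ge1$ with the following property. If $|x|\ge2R$, and $g$ is smooth and positive with $\Delta_\mu g=0$ on $\overline B(x,R)$, then $|\nabla g(x)|\le\nu g(x)$.*

*Proof.* Choose $\sigma'>\sigma$ and $K'>K$ with $\sigma'+\sqrt{(d-1)K'}<\nu$. For large $R$, we have $|\nabla U|\le\sigma'$ and $\nabla^2U\ge-K'$ on the ball.

Let $w=\log g$ and $Q=|\nabla w|^2$. Then $\Delta w=\nabla U\cdot\nabla w-Q$, and Bochner's formula gives
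$$|\nabla^2w|^2=\tfrac12\Delta Q-\nabla^2U(\nabla w,\nabla w)+(\nabla w-\tfrac12\nabla U)\cdot\nabla Q .$$
Let $\zeta=1-|\cdot-x|^2/R^2$, and let $a$ be the maximum of $\zeta\sqrt Q$ on the ball. We may assume $a>0$. At a maximum point, $\nabla\log(\zeta^2Q)=0$ and $\Delta\log(\zeta^2Q)\le0$, so
$$|\nabla Q|\le\frac{4Q}{R\zeta},\qquad \Delta Q\le\frac{(24+4d)Q}{R^2\zeta^2}.$$

The second derivative of $w$ in the unit direction of $\nabla w$ has modulus at most $|\nabla Q|/(2\sqrt Q)$. The trace of $\nabla^2w$ over the orthogonal directions has modulus at most $\sqrt{d-1}\,|\nabla^2w|$. Hence
$$Q-\sigma'\sqrt Q\le-\Delta w\le\frac{2\sqrt Q}{R\zeta}+\sqrt{d-1}\,|\nabla^2w| .$$
Insert Bochner's formula and multiply by $\zeta/\sqrt Q$ to get
$$a\le\sigma'+\frac2R+\sqrt{d-1}\,\Big(K'+\frac{12+2d}{R^2}+\frac{4a+2\sigma'}R\Big)^{1/2}.$$
For large $R$ this forces $a\le\nu$. Finally, $|\nabla w(x)|\le a$. $\square$

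### 3.3 Weights that see the tails

We now construct, for each point $y$, a weight that makes $\mu$ comparable to Lebesgue measure near $y$.

**Lemma 3.** *Suppose $\xi_{\min}>0$. There is $C_0$ such that, for every $y\in\mathbb R^d$, some smooth positive function $h=h_y$ satisfies*
$$|\nabla h|\le\nu h,\qquad \Delta_\mu h\le C_0,\qquad h\rho\le C_0\ \text{ on }\mathbb R^d,\qquad h\rho\ge C_0^{-1}\ \text{ on }B(y,1).$$

*Proof.* Fix a nonzero $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$, and let $\chi_y=\chi(\cdot-y)$. By the Poincaré inequality, the form $\|\nabla w\|_\mu^2+\int\chi w^2d\mu$ is coercive on $H^1(\mu)$. So the equation
$$-\Delta_\mu g+\chi g=\chi_y/\rho \tag{5}$$
has a unique solution $g=g_y\in H^1(\mu)$. It is smooth, and it is positive by the maximum principle.

The coefficients of the operator and their derivatives are bounded. We use three local estimates, with constants that depend on the radius but not on the center (Gilbarg & Trudinger, 2001, Theorems 8.17, 8.18, 8.20 and 6.2):

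- (a) $\sup_{B_a}g\le C\big(\|g\|_{L_2(B_{2a})}+\sup\chi_y/\rho\big)$.
- (b) $\int_{B_a}g\,dx\le C\inf_{B_a}g$.
- (c) $\sup_{B_a}(g+|\nabla g|)\le C\inf_{B_a}g$, provided $\chi_y=0$ on $B_{4a}$.

*Upper bound.* Testing (5) with $g$ gives $\|g\|_\mu\le C\rho(y)^{-1/2}$. By (a), $g\le C/\rho(y)$ on $B(y,1)$. Testing with $(g-C/\rho(y))_+$ extends this bound to $\mathbb R^d$. The symmetry of the form then gives
$$\int\chi_xg_y=\int\chi_yg_x\le C/\rho(x),$$
with both integrals taken against Lebesgue measure. Use (c) when $|x-y|\ge5$, and the comparability of $\rho(x)$ and $\rho(y)$ otherwise. We obtain $g_y\rho\le C$ everywhere.

*Lower bound.* Testing (5) with $\chi_y$ gives
$$\int\chi^2dx=\int g\,(\chi\chi_y-\Delta_\mu\chi_y)\,d\mu\le C\rho(y)\int_{B(y,1)}g\,dx .$$
By (b), $g\ge M:=c/\rho(y)$ on $B(y,R+1)$, where $R$ comes from Lemma 2.

*Truncation.* If $|y|\le10R$, take $h=1$. Otherwise, (c) and the upper bound give $g+|\nabla g|\le C$ on $B(0,2R)$. Choose a smooth concave function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, $0\le\Phi'\le1$, and $\Phi=1/2$ on $[1,\infty)$. Set
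$$h=L+M\,\Phi(g/M),$$
where $L$ is a large constant independent of $y$.

Both bounds on $h\rho$ follow from those on $g$. Concavity gives $\Delta_\mu h\le\Phi'(g/M)\Delta_\mu g\le\chi g\le C$.

On $B(y,R+1)$ we have $\nabla h=0$, and on $B(0,2R)$ we have $|\nabla h|\le C\le\nu L$. At all other points Lemma 2 applies to $g$. Since $t\Phi'(t)\le\Phi(t)$, it gives $|\nabla h|\le\nu g\,\Phi'(g/M)\le\nu h$. $\square$

## 4 Convergence

We first show that the linear rate survives while the solution is uniformly small. This step needs no condition on $\sigma$ or $K$.

**Theorem 1.** *Let $\kappa>0$, $\xi_{\min}>0$ and $0<\lambda<\eta$. There are $\delta,C>0$, depending only on the losses, $\xi_{\min}$ and $\lambda$, such that every regular solution with $|Z|\le\delta$ on $[0,T]\times\mathbb R^d$ satisfies*
$$\|Z(t)\|_\mu\le Ce^{-\lambda t}\|Z(0)\|_\mu,\qquad 0\le t\le T .$$

*Proof.* The condition $\lambda<\eta$ gives $2\lambda<\kappa$ and $\kappa\lambda-\lambda^2<\xi_{\min}$. Define
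$$\mathcal L=\int\big[2\mathcal E+2\lambda ur+(2\lambda^2-3\kappa\lambda)u^2\big]d\mu .$$
Write $\approx$ for equality up to $O(\delta)\|J\|_\mu^2$. Then
$$\mathcal L\approx\|u_t+\lambda u\|_\mu^2+\|\nabla u\|_\mu^2-(\kappa\lambda-\lambda^2)\|u\|_\mu^2 .$$

Split $u$ into its mean $\bar u$ and its mean-zero part. On the mean-zero part, this quadratic form is coercive by the Poincaré inequality. Since $\int r\,d\mu=0$, we have $\bar u_t=-\kappa\bar u+O(\delta)\|J\|_\mu$. The contribution of the mean is therefore $\approx(\kappa-\lambda)(\kappa-2\lambda)\bar u^2$. So $\mathcal L$ is comparable to $\|J\|_\mu^2$ when $\delta$ is small.

Equations (4) and (2) give
$$\frac d{dt}\int\mathcal E\,d\mu\approx-\kappa\|u_t\|_\mu^2,\qquad \frac d{dt}\int ur\,d\mu\approx\|u_t\|_\mu^2+\kappa\langle u,u_t\rangle_\mu-\|\nabla u\|_\mu^2 .$$
The fluxes and their $\mu$-divergences are bounded, so cutoffs justify the integrations by parts. Combining these relations,
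$$\mathcal L'+2\lambda\mathcal L\approx-2(\kappa-2\lambda)\|u_t+\lambda u\|_\mu^2\le0 .$$
Hence $\mathcal L'\le-(2\lambda-C\delta)\mathcal L$. Run this argument with some $\lambda'\in(\lambda,\eta)$ in place of $\lambda$, and take $\delta$ small. $\square$

To keep the solution uniformly small, we use the weights of Lemma 3. Weighted energies for damped waves were developed by Todorova & Yordanov (2001), and weights built from the associated diffusion appear in Sobajima & Wakasugi (2019). Write
$$\|w\|_{\rm ul}=\sup_y\|w\|_{H^s(B(y,1))},\qquad \|w\|_{H^s(h\mu)}^2=\sum_{|\gamma|\le s}\int|\partial^\gamma w|^2h\,d\mu .$$
The first norm controls the $C^1$ norm.

**Lemma 4.** *In the setting of Lemma 3, suppose $\nu<\kappa$. There are $\delta,C>0$, independent of $y$ and $T$, such that every regular solution with $\|J\|_{\rm ul}\le\delta$ on $[0,T]$ satisfies, for $t\le T$,*
$$\|J(t)\|^2_{H^s(h_y\mu)}\le C\|J(0)\|^2_{H^s(h_y\mu)}+C\int_0^t\|u(\tau)\|_\mu^2\,d\tau .$$

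*Proof.* Let $h=h_y$, and let $\|\cdot\|$ be the norm of $L_2(h\mu)$. Put
$$Y_j=\sum_{|\gamma|=j}\big(\|\partial^\gamma u_t\|^2+\|\nabla\partial^\gamma u\|^2\big),\qquad Y_{<j}=\sum_{i<j}Y_i,\qquad Y=\sum_{j\le s}Y_j .$$
The damping controls $Y$, which does not contain $\|u\|^2$. We must therefore avoid error terms involving $\|u\|$.

*Differentiating the equation.* For $|\gamma|=j\le s$, the function $w=\partial^\gamma u$ satisfies
$$w_{tt}+\kappa w_t-(1+p_0)\Delta_\mu w-p_1\cdot\nabla w_t=f_\gamma, \tag{6}$$
where
$$f_\gamma=[\partial^\gamma,p_0]\Delta_\mu u+[\partial^\gamma,p_1]\cdot\nabla u_t+\partial^\gamma(p_2u_t)-(1+p_0)[\partial^\gamma,\nabla U]\cdot\nabla u .$$
On each unit cube, $H^s$ is an algebra, $\|p_i\|_{H^s}\le C\delta$, and $\|[\partial^\gamma,p]\psi\|_{L_2}\le C\|p\|_{H^s}\|\psi\|_{H^{s-1}}$. Since $|\nabla\log(h\rho)|\le C$, the weight varies by a bounded factor on the cube. Summing over cubes gives
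$$\|f_\gamma\|^2\le C\delta^2Y+CY_{<j}.$$
Sobolev embedding and (3) also give $|p_i|+|\nabla p_i|+|\partial_tp_i|\le C\delta$.

*Multipliers.* The following inequalities are understood after integration in time. At top order they are justified by mollification and Friedrichs' commutator lemma, since $h\rho$ and the $p_i$ are bounded and Lipschitz.

Multiply (6) by $2w_th$ and integrate against $\mu$. Using $2|w_t\nabla w\cdot\nabla h|\le\nu h(w_t^2+|\nabla w|^2)$, we get
$$\frac d{dt}\int\big[w_t^2+(1+p_0)|\nabla w|^2\big]h\,d\mu+2\kappa\|w_t\|^2\le(\nu+C\delta)\big(\|w_t\|^2+\|\nabla w\|^2\big)+2\|f_\gamma\|\|w_t\| . \tag{7}$$

For $j\ge1$ we have $\|w\|^2\le Y_{j-1}$. Multiplying (6) by $\kappa wh$ gives
$$\frac d{dt}\int\Big[\kappa ww_t+\frac{\kappa^2}2w^2\Big]h\,d\mu-\kappa\|w_t\|^2+\kappa\|\nabla w\|^2\le C\delta Y+C\|w\|\big(\|\nabla w\|+\|f_\gamma\|\big). \tag{8}$$

For $j=0$ we instead multiply the divergence form (2) by $\kappa uh$. With $\widetilde\Gamma(u)=\int_0^u\tau\,\Gamma'(\tau)\,d\tau$,
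$$\kappa\frac d{dt}\int\big[Auu_t+\widetilde\Gamma\big]h\,d\mu=\kappa\int\big[Au_t^2-(1-v)|\nabla u|^2\big]h\,d\mu-\kappa\int(1-v)\,u\nabla u\cdot\nabla h\,d\mu .$$
The part of the last integral that contains $v$ is $O(\delta)Y_0$, because $|u|\le C\delta$ and $|v|\le C|u_t|$. The bound $\Delta_\mu h\le C_0$ gives $-2\int u\nabla u\cdot\nabla h\,d\mu\le C_0\|u\|_\mu^2$, first for $u\in C_c^\infty$ and then for $u\in H^1$ by density. Hence
$$\kappa\frac d{dt}\int\big[Auu_t+\widetilde\Gamma\big]h\,d\mu-\kappa\|u_t\|^2+\kappa\|\nabla u\|^2\le C\delta Y_0+C\|u\|_\mu^2 . \tag{9}$$

*Summation.* Add (7) to (8) or (9), and sum over $|\gamma|=j$. Let $E_j$ be the quantity under the time derivative. The form $w_t^2+\kappa ww_t+\kappa^2w^2/2$ is positive definite, so $E_j$ is comparable to $Y_j+\sum_{|\gamma|=j}\|\partial^\gamma u\|^2$ for small $\delta$. Young's inequality gives
$$E_j'+\tfrac12(\kappa-\nu)Y_j\le C\delta Y+CY_{<j}+C\|u\|_\mu^2 .$$
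Let $E=\sum_{j\le s}\theta^jE_j$. Choose $\theta>0$ small enough to absorb the terms $Y_{<j}$, and then $\delta$ small enough to absorb $C\delta Y$. Then $E'\le C\|u\|_\mu^2$, and $E$ is comparable to $\|J\|^2_{H^s(h\mu)}$. $\square$

We can now prove the main convergence theorem.

**Theorem 2.** *Suppose that $\xi_{\min}>0$ and*
$$\kappa>|\beta|\Big(\sigma+\sqrt{(d-1)K}\Big). \tag{10}$$
*For every $\lambda\in(0,\eta)$ there are $\varepsilon_0,C>0$ with the following property. If the initial discriminator and generator satisfy $\varepsilon:=\|Z(0)\|_{H^s}\le\varepsilon_0$, then (1) has a unique global regular solution, and $\sup_t\|Z(t)\|_{C^1}\le C\varepsilon$. Moreover, there is a generator $G_\infty$ with law $\mu$ such that*
$$\|Z(t)\|_\mu+\|G(t)-G_\infty\|_{L_2(\mu_z)}\le Ce^{-\lambda t}\|Z(0)\|_\mu . \tag{11}$$
*This conclusion is false for every $\lambda>\eta$.*

*Proof.* *Global existence.* Append to (3) the equations $\partial_tu=u_t$ and $(1+p_0)(\partial_t\nabla u-\nabla u_t)=0$. This is a symmetric hyperbolic system for $J$. Its lower-order term vanishes at $J=0$ and depends on $x$ only through $\nabla U$, which is bounded together with all its derivatives. For small $H^s$ data, such a system has a unique local solution in $C_tH^s\cap C_t^1H^{s-1}$. The solution continues as long as its $C^1$ norm stays small (Kato, 1975; Majda, 1984, Chapter 2). The system preserves the constraint that the last component of $J$ is $\nabla u$, and (2) preserves $\int q\,d\mu$.

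By (10), we can choose $\nu<\kappa$ in Lemma 3. Take $\delta$ small enough for Theorem 1 and Lemma 4. While $\|J\|_{\rm ul}\le\delta$, these results and the bounds on $h_y\rho$ give
$$\|J(t)\|_{\rm ul}^2\le C\sup_y\|J(t)\|^2_{H^s(h_y\mu)}\le C\varepsilon^2+C\varepsilon^2\int_0^\infty e^{-2\lambda\tau}d\tau\le C_1^2\varepsilon^2 .$$
If $C_1\varepsilon_0<\delta/2$, continuity shows that $\|J\|_{\rm ul}$ never reaches $\delta$. The solution is global, and Theorem 1 applies for all $t$.

*The generator.* The field $\nabla\phi_2(D)$ is bounded in $C^1$. By Liouville's formula, its flow carries $q(0)\mu$ to $q(t)\mu$. Hence
$$\|G_t\|_{L_2(\mu_z)}=\|\nabla\phi_2(D)\|_{L_2(q\mu)}\le C\|Z\|_\mu .$$
Integrating from $t$ to $\infty$ gives (11). The law of $G_\infty$ is $\mu$ because $q(t)\to1$ in $L_2(\mu)$.

*Optimality.* Take $\psi\in C_c^\infty$ with $\int\psi\,d\mu=0$, and let $D(0)=0$ and $q(0)=1-\varepsilon\psi$. Let $S_t(\xi)$ solve $S''+\kappa S'+\xi S=0$ with $S_0=0$ and $S_0'=1$. For $\xi\ge0$ we have $|S_t(\xi)|\le t$. The nonlinear terms in (3) are uniformly $O(\varepsilon^2)$, so Duhamel's formula gives
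$$\|u(t)-\varepsilon S_t(-\Delta_\mu)\psi\|_\mu\le Ct^2\varepsilon^2 .$$

Suppose (11) held with $\lambda>\eta$. Letting $\varepsilon\to0$ would give $\|S_t(-\Delta_\mu)\psi\|_\mu\le C_\psi e^{-\lambda t}$. Fix $\lambda'\in(\eta,\lambda)$. Then $\int_0^\infty e^{2\lambda't}S_t(\xi)^2dt$ is finite for almost every $\xi$ with respect to the spectral measure of $\psi$.

By the explicit solution of the ODE, this integral diverges on some interval $[\xi_{\min},\xi_{\min}+\tau]$ with $\tau>0$. But $\xi_{\min}$ is the bottom of the spectrum on mean-zero functions, and our functions $\psi$ are dense among those. So some $\psi$ gives this interval positive mass, a contradiction. $\square$

**Discussion.** Estimate (11) bounds both $\chi^2(q\mu\,\|\,\mu)^{1/2}$ and the Wasserstein distance $W_2(q\mu,\mu)$. The generator need not be invertible. On the torus, the weight $h=1$ with $\nu=0$ replaces Lemma 3. The same proof then gives Theorem 2 for every smooth positive density and every $\kappa>0$.

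## 5 Instability for light tails

On $\mathbb R^d$, a condition on the tails is necessary. The proof uses a positive solution of the adjoint linear equation to derive a Riccati inequality. This follows the blow-up arguments of John (1981), Sideris (1985) and Yordanov & Zhang (2006); see also Lai & Schiavone (2022) for the damped Euler equations.

**Theorem 3.** *Suppose $\kappa<|\beta|\ell$. There are $\delta_0>0$, times $T_n$, and probability measures $q_n\mu$ with the following properties.*

- *$q_n-1\in C_c^\infty$, and $q_n-1\to0$ in every Sobolev norm.*
- *$T_n=O\big(\log(1/\|q_n-1\|_{H^s})\big)$.*
- *No solution of (1) with $D\in C^2$, $q\in C^1$, $D(0)=0$ and $q(0)=q_n$ satisfies $|Z|\le\delta_0$ on $[0,T_n]\times\mathbb R^d$.*

*Proof.* Fix $\ell'\in(\kappa,\ell)$. Constants below do not depend on $T$.

*A steep segment.* For arbitrarily large $T$ there are a point $x_0$ and a unit vector $\omega$ such that
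$$U(x_0+T\omega)-U(x_0)\ge\ell'T,\qquad |\nabla U|\le CT\ \text{ on }B(x_0,2T). \tag{12}$$
If $\nabla U$ is bounded, this follows from the definition of $\ell$. Otherwise, choose $x_0$ with $|\nabla U(x_0)|=\ell'+T\sup\|\nabla^2U\|$, and take $\omega$ along $\nabla U(x_0)$.

Translate $x_0$ to $0$, and set
$$N=T^4,\qquad k=\sqrt{N^2+\kappa N},\qquad a=e^{-(\ell'-\kappa)T/4}.$$

*The test function.* We solve $\Delta_\mu g=k^2g$ on $B(0,2T)$ in the form
$$g=(\rho(0)/\rho)^{1/2}\,e^{k\omega\cdot x}\,b .$$
The equation for $b$ is
$$\Delta b+2k\,\omega\cdot\nabla b-Wb=0,\qquad W=\tfrac14|\nabla U|^2-\tfrac12\Delta U=O(T^2).$$
Let $b_\pm=\exp(\pm(1-\omega\cdot x/(2T)))$, so that $b_-\le1\le b_+$. Since $k/T\ge T^3$, for large $T$ the function $b_+$ is a supersolution and $b_-$ is a subsolution. Hence there is a smooth solution with $e^{-2}\le b\le e^2$.

The function $e^{k\omega\cdot x}b$ is annihilated by $\Delta-k^2-W$, and it varies by a bounded factor on balls of radius $1/N$. The interior gradient estimate on these balls gives $|\nabla g|\le CNg$ on $B(0,T+1)$. Put $\Psi=e^{-Nt}g$.

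*The data.* With $\chi$ as in the proof of Lemma 3, let
$$\psi(x)=\chi(Nx),\qquad q(0)=1+aN^{-2}\Delta_\mu\psi .$$
Then $\int q(0)\,d\mu=1$, the perturbation is supported in $B(0,1/N)$, and $|\partial^\gamma(q(0)-1)|\le C_\gamma aN^{|\gamma|}$. Along a sequence $T\to\infty$, this gives the first two assertions.

Suppose a solution as in the third assertion exists on $[0,T]$. By (3), on each compact set $|u_{tt}-\Delta u|$ is bounded by a multiple of $|J|$, with a constant that may depend on the solution. The energy inequality on backward light cones then shows that $u(t)$ is supported in $\{|x|\le t+1/N\}$.

*A Riccati inequality.* Let $\widetilde A(u)=\int_0^uA$, and define
$$F(t)=-\int\big(r+\mathcal E+N\widetilde A(u)\big)\Psi\,d\mu,\qquad V(t)=\int_{|x|\le t+1/N}\Psi\,d\mu .$$
Adding (2) and (4) gives $\partial_t(r+\mathcal E)=\Delta_\mu u-\operatorname{div}_\mu(\Lambda(v)\nabla u)-\mathcal N$. Therefore
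$$F'=\int\big[N\mathcal E+\mathcal N+N^2(\widetilde A-u)+N(\Gamma-\kappa u)\big]\Psi\,d\mu-\int\Lambda(v)\nabla u\cdot\nabla\Psi\,d\mu ,$$
and so
$$F'\ge\int\big[(N-C-C\delta_0N)\,\mathcal E-CN^2u^2\big]\Psi\,d\mu .$$

The identity $k^2\int u^2\Psi\,d\mu=-2\int u\nabla u\cdot\nabla\Psi\,d\mu$ and the Cauchy–Schwarz inequality give
$$N^2\int u^2\Psi\,d\mu\le C\int\mathcal E\Psi\,d\mu .$$
For $\delta_0$ small and $T$ large, it follows that $F'\ge\frac N2\int\mathcal E\Psi\,d\mu$. The same bound gives
$$|F|\le C\int(\sqrt{\mathcal E}+N|u|)\Psi\,d\mu\le C\Big(V\int\mathcal E\Psi\,d\mu\Big)^{1/2}.$$
We conclude that
$$F'\ge cN\,F^2/V . \tag{13}$$

On $B(0,1/N)$, the function $g\rho$ is comparable to $\rho(0)$. Hence
$$F(0)=a\frac{k^2}{N^2}\int\psi g\,d\mu-O(a^2)\int_{B(0,1/N)}g\,d\mu\ge c\,aN^{-d}\rho(0). \tag{14}$$

*The size of $V$.* Let $t\in[T-1/T,T]$ and $\tau=t+1/N$. For $|x|\le\tau$ we have $|x-\tau\omega|^2\le2\tau(\tau-\omega\cdot x)$. By (12), Young's inequality and $k\ge T^3$,
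$$U(x)\ge U(\tau\omega)-CT^{3/2}(\tau-\omega\cdot x)^{1/2}\ge U(0)+\ell'T-C-2k(\tau-\omega\cdot x).$$
Since $k\le N+\kappa/2$, this gives
$$\Psi\rho\le C\rho(0)\,e^{k\tau-Nt-\ell'T/2}\le C\rho(0)a^2 .$$
Thus $V(t)\le CT^d\rho(0)a^2$ on this time interval.

By (13) and (14), $F$ stays positive, and
$$\frac{CN^d}{a\rho(0)}\ge\frac1{F(0)}\ge cN\int_{T-1/T}^T\frac{dt}{V(t)}\ge\frac{cN}{T^{d+1}\rho(0)a^2}.$$
So $a\ge cN^{1-d}T^{-d-1}$. This is false for large $T$, because $a$ is exponentially small. $\square$

**Discussion.** These data come from small perturbations of an optimal generator $G_*$. Let $X=aN^{-2}\nabla\psi$. By the argument of Moser (1965), the flow of $-X/(1+\tau\operatorname{div}_\mu X)$ over $0\le\tau\le1$ carries $\mu$ to $q(0)\mu$. This diffeomorphism tends to the identity in every $C^j$, and we compose it with $G_*$.

## 6 Effects of the loss and the smoothing noise on stability

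**Corollary 1.**

1. *If $K=0$ and $\xi_{\min}>0$, in particular if $\mu$ is log-concave, then $\ell=\sigma$. The equilibrium is stable in the sense of Theorem 2 when $\kappa>|\beta|\sigma$, and unstable in the sense of Theorem 3 when $\kappa<|\beta|\sigma$.*
2. *If $\Delta_\mu$ has discrete spectrum, the equilibrium is unstable for every loss.*
3. *If $\kappa^2<4\beta^2\xi_{\min}$, the equilibrium is unstable.*

*Proof.* If $\nabla U$ is unbounded, the construction after (12) works for every $\ell'$, so $\ell=\sigma=\infty$.

(1) Suppose $\sigma<\infty$. A segment has bounded length inside any fixed ball, so $\ell\le\sigma$. Conversely, take $|x_n|\to\infty$ with $|\nabla U(x_n)|\to\sigma$, and take $\omega_n$ along $\nabla U(x_n)$. For fixed $T$, the condition $K=0$ gives $U(x_n+T\omega_n)-U(x_n)\ge\sigma T-o(1)$. Hence $\ell\ge\sigma$. Log-concave measures have $\xi_{\min}>0$ (Bobkov, 1999).

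(2) If $\nabla U$ were bounded, disjoint translates of $\chi$ would span an infinite-dimensional space on which $\|\nabla w\|_\mu\le C\|w\|_\mu$. This contradicts discreteness, so $\ell=\infty$.

(3) It suffices to prove $\ell\ge2\sqrt{\xi_{\min}}$, which follows from the classical exponential integrability argument. For $0<\theta<2\sqrt{\xi_{\min}}$, apply the Poincaré inequality to $w=e^{\theta\min(|x|,R)/2}$:
$$\Big(1-\frac{\theta^2}{4\xi_{\min}}\Big)\|w\|_\mu^2\le\Big(\int w\,d\mu\Big)^2\le2e^{\theta R_0}+2\mu(|x|>R_0)\|w\|_\mu^2 .$$
Fix $R_0$ large and let $R\to\infty$, to get $\int e^{\theta|x|}d\mu<\infty$. If $\ell<\infty$, then $U(x)\le(\ell+o(1))|x|$, which forces $\theta\le\ell$. $\square$

By part 2, for regular targets on $\mathbb R^d$, the discreteness assumption of the linear theory rules out nonlinear stability in our sense.

**Example: Gaussian smoothing.** Convolve a compactly supported data law with $\mathcal N(0,\varsigma^2I)$. Then $\nabla U(x)=(x-\mathbb E[Y\mid x])/\varsigma^2$, where $Y$ is the clean sample. The derivatives of $\mathbb E[Y\mid x]$ are multiples of conditional cumulants of $Y$, so they are bounded. The target is regular and $\ell=\infty$. It is unstable for every loss, and this includes the normal distribution itself.

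**Example: exponential-tailed smoothing.** Use instead noise with density proportional to $e^{-U_0}$, where $U_0=b\sqrt{1+|x|^2}$ and $b>0$. Conditionally on $x$,
$$\nabla U=\mathbb E\,\nabla U_0(x-Y),\qquad \nabla^2U=\mathbb E\,\nabla^2U_0(x-Y)-\operatorname{Cov}\nabla U_0(x-Y).$$
All derivatives of $U$ are bounded, $\sigma=b$ and $K=0$. Since $U-U_0$ is bounded, $\mu$ inherits a Poincaré inequality from $e^{-U_0}$. For any compactly supported data law, however multimodal, training is therefore locally convergent when $b<\kappa/|\beta|$ and unstable when $b>\kappa/|\beta|$. The critical value is $b=2$ for LSGAN, with $\phi_{1,2}(x)=\frac12(x\mp1)^2$. It is $b=1$ for the vanilla GAN, with $\phi_{1,2}(x)=\log(1+e^{\mp x})$.

**What is not covered?** We do not settle the range $\ell\le\kappa/|\beta|\le\sigma+\sqrt{(d-1)K}$, which is at most one point when $K=0$. Theorem 3 does not decide whether the solution first loses smoothness or first becomes large. It also does not exclude convergence in $L_2(\mu)$ of a continuation past that time.

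## 7 Conclusion

We extended the functional space analysis of GAN training from the linearized model to the exact dynamics. The Poincaré constant still determines the rate of local convergence. Whether the equilibrium is stable is decided by a comparison between the damping of the loss and the tail slope of the target. For regular log-concave targets, and for compactly supported data smoothed as in Section 6, the threshold is exactly $\kappa=|\beta|\sigma$.
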